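# Sharp limits on predicting Gibbs sampler run lengths from the rate of convergence

Claude

*Autonomous unpublished manuscript*

Run lengths for the Gibbs sampler are often predicted from its rate of convergence $\rho$ on a Gaussian approximation to the target. This article determines how wrong the prediction can be when the target is exactly Gaussian. For a deterministic scan through $k\ge3$ blocks in dimension $d$, the autocorrelation time is at most a constant times $d^{1-2/k}/(1-\rho)$. The burn-in is at most a constant times $(L+d^{1-2/k}L^{2/k})/(1-\rho)$, where $L$ is the logarithm of the ratio of the starting radius (at least $\sqrt d$) to the tolerance. For every $0<\rho<1$, both bounds are attained up to a factor polynomial in $k/\rho$. The same exponent governs the worst-case sensitivity of $\rho$ to small errors in the precision matrix. Explicit examples are given.

KEY WORDS: Autocorrelation time; Blocking; Burn-in; Gauss–Seidel iteration; Gaussian distribution; Numerical range.

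## 1 Introduction

Roberts and Sahu (2001) propose that a run of the Gibbs sampler be planned before it starts. One approximates the posterior by a Gaussian distribution, computes the rate of convergence $\rho$ of the sampler for that distribution, and reads off two forecasts:

- a burn-in of a multiple of $-1/\log\rho$ sweeps;
- a cost of at most $(1+\rho)/(1-\rho)$ sweeps for each effectively independent draw.

Their theorem supports the passage from the posterior to its Gaussian limit, in fixed dimension. They leave open whether the method is robust in high dimensions, and how accurate the approximation needs to be. This article examines the other passage, from the Gaussian target to the single number $\rho$. The forecasts are exact for a scalar autoregression, but a deterministic scan is not reversible. If the target really is Gaussian and $\rho$ is known exactly, by how much can they be too small?

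With two blocks they are right up to a constant. We show that with $k\ge3$ blocks in dimension $d$, the worst-case error in the second forecast is a factor of order

$$d^{\,1-2/k},$$

for fixed $k$ and for $\rho$ bounded away from zero. We also find the worst-case burn-in at every level of accuracy. Thus a three-block sampler with rate $1/2$ can need of order $d^{1/3}(\log d)^{2/3}$ sweeps to converge from a point at the typical distance from the mean, and it never needs more. Knowing the whole spectrum does not help, since our worst cases have $\rho$ as their only non-zero eigenvalue. Finally, for these targets a relative change in the precision matrix that is exponentially small in $d$ can alter the forecasts by a large factor.

The quantity $1/(1-\rho)$ remains a standard measure of complexity. Papaspiliopoulos, Roberts and Zanella (2020) take it as their definition of mixing time for crossed random effects models. Ceriani, Pandolfi and Zanella (2024) bound coupling times by it, up to logarithms, for reversible Gaussian scans, and need further assumptions for the usual forward scan. Our question differs from the comparison of deterministic with random scans (e.g. Gaitonde and Mossel, 2024), because only one sampler is involved.

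It is well known that the spectral radius of a non-normal matrix can misdescribe its powers; see Trefethen and Embree (2005), who discuss the Gauss–Seidel iteration. The closest quantitative results concern general contractions, for which resolvents and powers are bounded in terms of the eigenvalues using Blaschke products (Davies and Simon, 2006; Szehr, Reeb and Wolf, 2015). The sharp resolvent bound loses a factor linear in $d$, and triangular Toeplitz matrices are extremal (see also Szehr and Zarouf, 2017). We know of no earlier sublinear bound for $k\ge3$ blocks, and no matching examples.

Our upper bound combines the Blaschke product method with the fact that the numerical range of a product of projections has a corner at 1 (see Badea and Seifert, 2016). The union of these numerical ranges was determined by Jeong *et al.* (2023), and our Lemma 1 is a simple relative of their result. The lower bound uses fractional powers in the manner of Lyubich (2001). Its main difficulty is to realize a suitable matrix by a Gibbs sampler with disjoint blocks without creating any slow eigenvalue.

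Section 2 sets out the quantities to be compared and a safer way to compute run lengths. Section 3 gives two examples. The theorems and their proofs are collected in Section 4, and Section 5 discusses their limitations.

## 2 Methodology

### 2.1 Rate of Convergence

Let the target be $\pi=N(0,\Sigma)$ on $\mathbb R^d$, and let $Q=\Sigma^{-1}$ be partitioned into $k$ blocks which are updated in order. Write $D$ for the block diagonal of $Q$, and $Q_L$ for its block lower triangle including $D$. Put

$$B=I-Q_L^{-1}Q.$$

After $t$ sweeps from $x$ the chain has law $N(B^tx,\ \Sigma-B^t\Sigma (B^t)')$, and its rate $\rho<1$ is the spectral radius of $B$ (Roberts and Sahu, 1997).

Give $\mathbb C^d$ the inner product $\langle x,y\rangle=y^*Qx$, with norm $\|\cdot\|_Q$. Then $B=P_k\cdots P_1$, where $P_j$ is the orthogonal projection whose kernel is the $j$th block of coordinates (Amit, 1991). Let $B_0$ be the restriction of $B$ to the range of $P_k$. Then

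$$\|B^{t+1}\|_Q\le\|B_0^t\|_Q\le\|B^t\|_Q\le1 .$$

If $k=2$, then $B_0$ is self-adjoint and $\|B^{t+1}\|_Q\le\rho^t$.

### 2.2 Run Lengths

Total variation distance is taken to be twice the largest difference in probability. Let $T(\epsilon,r)$ be the first time at which the chain is within distance less than $\epsilon$ of $\pi$ from every start with $\|x\|_Q\le r$. Define also

$$t(\ell)=\min\{t:\ \|B^t\|_Q\le e^{-\ell}\}.$$

Suppose that $\epsilon\le1/4$ and $r\ge\sqrt d$, and put $L=\log(r/\epsilon)$. Then

$$t(L-\log2)\le T(\epsilon,r)\le t(L+\log 2). \tag{1}$$

To see this, let $\sigma=\|B^t\|_Q$. If $\sigma\le\epsilon/(2r)$, the Kullback–Leibler divergence from $\pi$ is at most $(\sigma^2r^2+d\sigma^4)/2\le\sigma^2r^2$, and Pinsker's inequality gives the upper bound. If $\sigma>2\epsilon/r$, some permitted start has $\|B^tx\|_Q=2\epsilon$. A half-space then shows that the distance is at least $2\Phi(2\epsilon)-1>\epsilon$.

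The autocorrelation time of a non-constant $g\in L^2(\pi)$ is $\lim N\,\mathrm{Var}(\bar g_N)/\mathrm{Var}_\pi(g)$, where $\bar g_N$ averages $N$ sweeps of the stationary chain. Let $\tau$ be its supremum over all $g$, and $\tau_{\rm lin}$ its supremum over linear $g$.

The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation (Kolmogorov and Rozanov, 1960). Lag $t$ correlations are therefore at most $\|B^t\|_Q$, and

$$\tau\le1+2\sum_{t\ge1}\|B^t\|_Q\le4\,t(1). \tag{2}$$

Since $\sum_{t\ge0}B^t\Sigma=\Sigma Q_L\Sigma$, the asymptotic covariance matrix of the sample mean is

$$\Sigma(Q_L+Q_L'-Q)\Sigma=\Sigma D\Sigma. \tag{3}$$

Hence $\tau_{\rm lin}=1/\lambda_{\min}(D^{-1}Q)\ge1$.

### 2.3 Implementation

These elementary facts give run lengths for a Gaussian target without reference to $\rho$.

```
STEP I:    Form the matrix Q^(1/2) B Q^(-1/2).
STEP II:   Square it repeatedly until its norm is below ε/(2r).
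           By (1), the power reached is a sufficient burn-in.
STEP III:  Use (3) for the accuracy of estimated means,
           and (2) for other expectations.
```

The rest of the article measures what is lost by using $\rho$ instead.

## 3 Examples

### 3.1 Additive Model Example

Let $y\sim N(\mu+a_1+\dots+a_{k-1},1)$, with a flat prior on $\mu$ and independent $N(0,s)$ priors on the $a_j$. Update one coordinate at a time, so that $d=k$. Up to scaling, this is the chain of factor averages in a balanced crossed random effects model. Its rate is $\rho=s/(1+s)$, whatever the value of $k$ (Papaspiliopoulos *et al.*, 2020, Proposition 3).

The posterior variance of $\mu$ is $v=1+(k-1)s$, and its covariance with each $a_j$ is $-s$. By (3), the autocorrelation time of $\mu$ is

$$v+(k-1)s(1+s)/v\ \ge\ 1+(d-1)\rho/(1-\rho).$$

Table 1 shows that the forecast is exact for two blocks and already fails for three.

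| $k=d$ | 2 | 3 | 6 | 11 |
|---|---|---|---|---|
| $(1+\rho)/(1-\rho)$ | 19 | 19 | 19 | 19 |
| Autocorrelation time of $\mu$ | 19 | 28.5 | 55.8 | 100.9 |

Table 1: The additive model with $\rho=0.9$.

### 3.2 Three-Block Example

The error can grow with $d$ even when $k$ is fixed. Let $S$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere, where $m\ge2$, and put

$$Z=I+\frac{\rho}{1-\rho}(I-S)^{-1/3}.$$

This is a Toeplitz matrix, so reversing the order of its rows and columns transposes it. The numerical range of $(I-S)^{-1/3}$ consists of weighted averages of $(1-z)^{-1/3}$ over the unit circle, and so lies in the sector $|\arg z|\le\pi/6$.

Lemmas 3 and 4 below therefore give an explicit three-block sampler in dimension $d=2m$. In it, a standard normal linear image $\xi$ of the state has autoregression matrix $I-Z^{-1}$, whose only eigenvalue is $\rho$. The autocorrelation time of $\sum\xi_i$ is

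$$\frac2m\mathbf 1'Z\mathbf 1-1=1+\frac{2\rho}{1-\rho}\prod_{j=2}^m\Big(1+\frac1{3j}\Big),$$

which grows like $d^{1/3}$ (Table 2).

| $d$ | 30 | 300 | 3000 |
|---|---|---|---|
| $(1+\rho)/(1-\rho)$ | 19 | 19 | 19 |
| Autocorrelation time of $\sum\xi_i$ | 39 | 81 | 174 |

Table 2: The three-block example with $\rho=0.9$.

## 4 Theoretical Results

Throughout, $3\le k\le d$, and $C$ and $c$ denote positive absolute constants whose values may change. Put

$$\alpha=1-\frac2k,\qquad \theta=\frac{\alpha\pi}2,\qquad \Lambda(\ell)=\frac{\ell+d^{\alpha}\ell^{1-\alpha}}{1-\rho}.$$

Note that $\sin\theta=\cos(\pi/k)\ge1/2$ and $\cos\theta\ge2/k$. We write $\operatorname{sym}A=(A+A')/2$. In Theorems 1 and 2, $\ell\ge1$, $\epsilon\le1/4$ and $r\ge\sqrt d$ are arbitrary.

**Theorem 1** *Every $k$-block Gibbs sampler for a Gaussian target on $\mathbb R^d$ with rate $\rho$ satisfies*

$$t(\ell)\le C\Lambda(\ell),\qquad T(\epsilon,r)\le C\Lambda\big(\log(r/\epsilon)\big),\qquad \tau\le\frac{C\,d^{\alpha}}{1-\rho}.$$

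**Theorem 2** *For every $k$, $d$ and $0<\rho<1$ there is a $k$-block Gaussian target on $\mathbb R^d$ for which $B$ has spectrum $\{0,\rho\}$ and, with $\delta=(\rho/k)^C$,*

$$t(\ell)\ge\delta\Lambda(\ell),\qquad T(\epsilon,r)\ge\delta\Lambda\big(\log(r/\epsilon)\big),\qquad \tau_{\rm lin}\ge\frac{\delta\, d^{\alpha}}{1-\rho}.$$

Call a precision matrix $\tilde Q$ *$\epsilon$-close* to $Q$ if $(1-\epsilon)Q\le\tilde Q\le(1+\epsilon)Q$. Write $\tilde\rho$ for its rate under the same blocking.

**Theorem 3** *Let $0<\epsilon\le c\{(1-\rho)/d\}^4$, $L=\log(1/\epsilon)$ and $\Delta=1+(d/L)^{\alpha}$.*

*(a) If $Q$ has rate $\rho$, then every $\epsilon$-close $\tilde Q$ has $1/(1-\tilde\rho)\le C\Delta/(1-\rho)$.*

*(b) For the target of Theorem 2, some $\epsilon$-close $\tilde Q$ has $1/(1-\tilde\rho)\ge(\rho/k)^C\Delta/(1-\rho)$.*

### 4.1 Upper Bounds

In this subsection all norms are $Q$-norms, $\gamma=1-\rho$, and $W$ is the numerical range of $B_0$. Recall that $\|(z-B_0)^{-1}\|\le1/\operatorname{dist}(z,W)$.

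**Lemma 1** *Every $z\in W$ satisfies $|\arg(1-z)|\le\theta$ and $|1-z|\le k(1-|z|)$.*

**Proof:** Let $z=\langle B_0x,x\rangle$, where $x=P_kx$ is a unit vector. Put $x_0=x$ and $v_0=0$. For $1\le j<k$ put

$$x_j=P_jx_{j-1},\qquad v_j=x-x_j,\qquad u_j=v_j-v_{j-1}.$$

Then $z=\langle x_{k-1},x\rangle$ and $u_j\perp x_j$, so

$$1-z=\sum_j\langle u_j,v_j\rangle=\sum_j\|v_j\|^2-\sum_j\langle v_{j-1},v_j\rangle .$$

The largest eigenvalue of a path on $k-1$ vertices is $2\cos(\pi/k)$. Hence the last sum has modulus at most $\sin\theta\sum\|v_j\|^2$, which proves the first claim. For the second,

$$|1-z|\le\sum_{i\le j}\|u_i\|\|u_j\|\le\frac k2\sum_j\|u_j\|^2=\frac k2\big(1-\|x_{k-1}\|^2\big)\le\frac k2(1-|z|^2).\qquad\square$$

**Lemma 2** *If $0<\eta\le\gamma/2$ and $|z|=1-\eta$, then $\|(z-B_0)^{-1}\|\le M/\eta$, where $M=\exp\{Cd(\eta/\gamma)^{1/\alpha}\}$.*

**Proof:** Let $\lambda_i$ be the eigenvalues of $B_0$, with multiplicity. There are at most $d$ of them, and $|z-\lambda_i|\ge\gamma/2$.

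Suppose first that $k^2\eta\ge1$. Put $R=1+\eta$ and $b_i(w)=R(w-\lambda_i)/(R^2-\bar\lambda_iw)$. The function $\prod b_i(w)\,(w-B_0)^{-1}$ is analytic for $|w|\le R$, and its norm is at most $1/\eta$ on the boundary. Also

$$|b_i(z)|^{-1}\le1+\frac{R^2-|z|^2}{|z-\lambda_i|}\le1+\frac{8\eta}\gamma .$$

By the maximum principle, the resolvent at $z$ has norm at most $\eta^{-1}e^{8d\eta/\gamma}$. This suffices, because $(\eta/\gamma)^{1/\alpha-1}\ge k^{-4/(k-2)}\ge1/81$.

Now let $k^2\eta<1$. We may assume that $\operatorname{dist}(z,W)<\eta$. Lemma 1 then gives $|1-z|\le3k\eta$, so that

$$\operatorname{Re}(1-z)=\tfrac12\big(1-|z|^2+|1-z|^2\big)\le6\eta .$$

Put $b=\eta/\sin\theta\le2\eta$ and $\Omega=\{w:|\arg(1+b-w)|<\theta\}$. By Lemma 1, $\Omega$ contains $z$ and $W$, and its boundary is at distance at least $\eta$ from $W$. The function $F(w)=(1+b-w)^{1/\alpha}$ maps $\Omega$ conformally onto the right half-plane. Apply the maximum principle on $\Omega$ as before, now with

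$$b_i(w)=\frac{F(w)-F(\lambda_i)}{F(w)+\overline{F(\lambda_i)}},\qquad |b_i(z)|^{-1}\le1+\frac{2\operatorname{Re}F(z)}{|F(z)-F(\lambda_i)|}.$$

This is permitted because the resolvent vanishes at infinity.

Concavity of $\log\cos$ gives $\cos(\varphi/\alpha)\le(\cos\varphi)^{1/\alpha}$ for $|\varphi|<\theta$. Hence $\operatorname{Re}F(z)\le(8\eta)^{1/\alpha}$. Integration along a segment gives $|\zeta_1^\alpha-\zeta_2^\alpha|\le2|\zeta_1-\zeta_2|^\alpha$ in the right half-plane. Hence $|F(z)-F(\lambda_i)|\ge(\gamma/4)^{1/\alpha}$. As $1/\alpha\le3$, we obtain $|b_i(z)|^{-1}\le1+C(\eta/\gamma)^{1/\alpha}$, and the lemma follows. □

**Proof of Theorem 1:** Let $x$ be a unit vector in the range of $P_k$. By Lemma 2 and the resolvent identity,

$$\|((1-\eta)e^{i\varphi}-B_0)^{-1}x\|\le3M\,\|((1+\eta)e^{i\varphi}-B_0)^{-1}x\|.$$

Square this and integrate over $\varphi$. Parseval's identity gives

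$$\sum_{j\ge0}\frac{\|B_0^jx\|^2}{(1-\eta)^{2j+2}}\le9M^2\sum_{j\ge0}\frac{\|B_0^jx\|^2}{(1+\eta)^{2j+2}}\le\frac{9M^2}{2\eta}.$$

Since $\|B_0^jx\|$ is non-increasing in $j$, the left side is at least $\|B_0^tx\|^2(e^{2\eta(t+1)}-1)/(2\eta)$. Together with $\|B_0^t\|\le1$, this shows that

$$\|B^t\|\le4Me^{-\eta t}\qquad\text{for all }t.$$

Take $\eta=\frac\gamma2\min\{1,(\ell/d)^\alpha\}$. Then $M\le e^{C\ell}$, so $t(\ell)\le C\ell/\eta\le C\Lambda(\ell)$. The other two bounds follow from (1) and (2). □

### 4.2 Building Samplers

Norms without a subscript are Euclidean from now on. Call a real square matrix $A$ *admissible* if

$$A=\Gamma'H_L^{-1}\Gamma,\qquad \Gamma\Gamma'\le H,$$

where $\Gamma$ is invertible and $H$ is positive definite and partitioned into at most $k-1$ blocks. Two operations preserve admissibility:

- taking direct sums, with corresponding blocks merged;
- replacing $A$ by $Y'AY$, where $Y$ is an invertible contraction.

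**Lemma 3** *If $A$ is admissible of order $n$, there is a Gaussian sampler with at most $k$ blocks in dimension $2n$ for which $B_0$ is isometrically equivalent to $I-A$. For each unit vector $v$, some linear function has autocorrelation time $2v'A^{-1}v-1$.*

**Proof:** Put $R=\Gamma\Gamma'$ and $F=(H-R)^{1/2}$. Let $Q$ be the matrix of the quadratic form $x'Rx+\|w-Fx\|^2$. Partition $x$ according to $H$, and let $w$ be the last block. Then $H$ is the conditional precision of $x$, and $R$ is its marginal precision.

For any Gaussian target with these two properties, $Q$ maps a point $(x,w)$ of the range of $P_k$ to $(Rx,0)$. That point therefore has squared $Q$-norm $x'Rx$, and $B_0$ acts on it by

$$x\mapsto x-H_L^{-1}Rx. \tag{4}$$

In the coordinates $\xi=\Gamma'x$, the norm is Euclidean and the map is $I-A$. Under the stationary chain, $\xi$ is standard normal with lag $t$ covariance $(I-A)^t$. Summing the autocorrelations of $v'\xi$ gives the last claim. □

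**Lemma 4** *Let $Z$ be real, with $JZJ=Z'$ for some symmetric orthogonal $J\ne\pm I$. Suppose that the numerical range of $Z-I$ lies in $\{z\ne0:|\arg z|\le\pi/6\}$. Then $Z^{-1}$ is admissible, with $H$ having two blocks.*

**Proof:** In an orthonormal eigenbasis of $J$,

$$Z=\begin{pmatrix}U&V\\-V'&X\end{pmatrix},$$

with $U>I$ and $X$ symmetric. The sector condition, applied to the vector $(\sqrt3(U-I)^{-1}Vy,\ iy)$ for real $y$, gives $X-I\ge3V'(U-I)^{-1}V$. Put

$$G=\begin{pmatrix}I&U^{-1}V\\0&I\end{pmatrix},\qquad H=\begin{pmatrix}U&-2V\\-2V'&X+V'U^{-1}V\end{pmatrix}.$$

Multiplication shows that $G'H_LG=Z$ and

$$G'HG-I=\begin{pmatrix}U-I&-V\\-V'&X-I-2V'U^{-1}V\end{pmatrix}.$$

The last matrix is positive semidefinite, as its Schur complement is. Take $\Gamma=(G')^{-1}$. □

Every real $2\times2$ matrix has such a $J$, namely the reflection in an eigenvector of its symmetric part.

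The next lemma exchanges one slow eigenvalue for three slightly faster ones. Write $o(a)=(1-a)/a$.

**Lemma 5** *Let $A$ be admissible and block upper triangular, with a scalar $a>0$ among its diagonal blocks. Let $0<b<1$ and $o(a)\le\frac{81}{80}o(b)$. Then there is an admissible block upper triangular matrix with the same diagonal blocks, except that $a$ is replaced by three scalars equal to $b$.*

**Proof:** Put $\eta=(1-b)/20$, $\mu=(1+b)/2$ and

$$N=\begin{pmatrix}0&-1&1\\0&0&-1\\0&0&0\end{pmatrix}.$$

We have $\|N\|\le2$ and $N\mathbf 1=N'\mathbf 1=(0,-1,0)'$. In an orthonormal basis beginning with $\mathbf 1/\sqrt3$, therefore,

$$I+\eta N=\begin{pmatrix}p&q'\\q&F\end{pmatrix},\qquad p=1-\frac\eta3,\qquad\|q\|^2=\frac{2\eta^2}9,\qquad\|F-I\|\le2\eta .$$

Let $F_0=F-qq'/p$ and $A_2=bF_0/\mu$. Then $\|F_0-I\|\le3\eta$, so $\|F_0^{-1}-I\|\le4\eta$. Consequently

$$A_2^{-1}-I=\frac{1-b}{2b}(I+E),\qquad E=\frac{1+b}{1-b}(F_0^{-1}-I),\qquad\|E\|\le\frac25 .$$

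The disc with centre 1 and radius $2/5$ lies in the sector of Lemma 4, so $A_2$ is admissible.

For $u\in\mathbb R$ and $v\in\mathbb R^2$, define

$$Y(u,v)=\Big(\sqrt{b/(ap)}\,(pu+q'v),\ \sqrt\mu\,v\Big).$$

Then $Y$ is invertible and $Y'(a\oplus A_2)Y=b(I+\eta N)$. By the Cauchy–Schwarz inequality, $Y$ is a contraction provided that

$$a\ge b\Big\{p+\frac{\|q\|^2}{p(1-\mu)}\Big\}=b\Big(1-\frac\eta3+\frac\eta{45p}\Big).$$

This holds, because the hypothesis gives $a\ge b/(1+\eta/4)\ge b(1-\eta/4)$.

Now form $A\oplus A_2$ and move the two new coordinates next to $a$. Apply $Y$ on these three coordinates and the identity elsewhere, and return to the basis in which $N$ is triangular. □

Define

$$\omega(a)=\sin\theta\,\operatorname{Re}a-\cos\theta\,|\operatorname{Im}a|=|a|\sin(\theta-|\arg a|),$$

$$\mathcal D=\{a\in\mathbb C:\ |a|^2\sin\theta\le\omega(a)\}.$$

The function $\omega$ is concave and superadditive, and $\omega(1/a)=\omega(a)/|a|^2$. Hence $\mathcal D$ is convex, and it contains $1/(1+\psi)$ whenever $\omega(\psi)\ge0$. Its points satisfy $|1-a|\le1$.

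**Lemma 6** *Let $0\ne a\in\mathcal D$ and $h=|\sin\arg a|/\sin\theta$. There is an admissible $A_h$ of order $k-1$ with $\operatorname{sym}A_h\ge\frac12(1-h)^2I$, and a complex vector $y$ with $\|y\|\le1$ and $y^*A_hy=a$.*

**Proof:** Note that $h<1$. Let $H=(h^{|i-j|})$, with $k-1$ scalar blocks, and put $A_h=H^{1/2}H_L^{-1}H^{1/2}$. With $S$ the shift matrix of order $k-1$,

$$H_L^{-1}=I-hS,\qquad H^{-1}\le\frac{(1+h^2)I-h(S+S')}{1-h^2}.$$

Thus $\operatorname{sym}H_L^{-1}\ge(1-h)I$ and $H\ge\frac12(1-h)I$, which gives the bound on $\operatorname{sym}A_h$.

By conjugation we may assume that $\vartheta=\arg a\ge0$. Let $u$ be the unit vector with $u_j\propto\sin(j\pi/k)e^{ij(\pi/2-\vartheta)}$. Then $h\,u^*Su=-ie^{i\vartheta}\sin\vartheta$. With $p=\sin\theta\cos\vartheta$ and $q=\cos\theta\sin\vartheta<p$, it follows that

$$u^*H_L^{-1}u=e^{i\vartheta}\cos\vartheta,\qquad u^*H^{-1}u\le\frac{p^2+q^2}{p^2-q^2}\le\frac p{p-q}.$$

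Membership of $\mathcal D$ means that $|a|\le(p-q)/\sin\theta$. So $y=(|a|/\cos\vartheta)^{1/2}H^{-1/2}u$ has the required properties. □

### 4.3 Proof of Theorem 2

Fix $m\ge1$, and let $S$ be the shift matrix of order $m$. Put $\kappa=\rho/3$ and $\beta=1/356$. We shall embed a triangular Toeplitz matrix in an admissible one. This creates unwanted slow eigenvalues, but so few that Lemma 5 can remove them at a cost proportional to $m$.

*Step 1: a polynomial.* On the closed unit disc let $\phi=1/(1+\psi)$, where

$$\psi(z)=\frac{\kappa}{2(1-\kappa)}\Big\{(1-z)^{-\alpha}+(1-z)^{\beta-\alpha}\Big\}$$

and $\phi(1)=0$. Then $\phi$ takes values in $\mathcal D$, and $\phi(0)=1-\kappa$. Writing $u=|1-z|$, we have

$$\tfrac\kappa2u^{-\alpha}\le|1+\psi|\le3u^{-\alpha},\qquad \omega(1+\psi)\ge\tfrac\kappa2u^{\beta-\alpha}\sin(\beta\pi/2).$$

Therefore

$$|\phi(z)|\le\frac2\kappa|1-z|^\alpha,\qquad\omega(\phi(z))\ge c\kappa|1-z|^{\alpha+\beta}. \tag{5}$$

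Let $\zeta=e^{i\varphi}$ be random, with the Fejér density $\sin^2(m\varphi/2)/\{2\pi m\sin^2(\varphi/2)\}$ on $[-\pi,\pi]$. This density is at most $\pi/(2m\varphi^2)$. Splitting the integral at $|\varphi|=1/m$ gives

$$\mathbb E|1-\zeta|^\alpha\le2k\,m^{-\alpha}. \tag{6}$$

Put $\phi_m(z)=\mathbb E\,\phi(z\zeta)$. This is a real polynomial of degree less than $m$. It maps the disc into $\mathcal D$, and $\phi_m(0)=1-\kappa$.

Let $z_1,\dots,z_{2m}$ be the $2m$th roots of unity. By (5), the concavity of $\omega$ and Jensen's inequality,

$$\sin(\theta-|\arg\phi_m(z_j)|)\ge c\kappa^2\big(\mathbb E|1-z_j\zeta|^{\alpha+\beta}\big)^{\beta/(\alpha+\beta)}\ge c\kappa^2\,\mathbb E|1-z_j\zeta|^\beta .$$

Apply Lemma 6 to each $\phi_m(z_j)$, obtaining $h_j$ and $y_j$. The left side above is at most $(1-h_j)/\cos\theta\le k(1-h_j)/2$. Since $178\beta=1/2$, Jensen's inequality gives

$$\sum_j(1-h_j)^{-178}\le(Ck/\kappa^2)^{178}\sum_j\mathbb E|1-z_j\zeta|^{-1/2}\le(k/\rho)^Cm. \tag{7}$$

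For the last step, $\mathbb E|1-z\zeta|^{-1/2}$ is a trigonometric polynomial in $z$ of degree less than $m$. Its average over the $z_j$ therefore equals the mean of $|1-z|^{-1/2}$ over the circle, which is finite.

*Step 2: embedding.* Let $A_*=\bigoplus_jA_{h_j}$. For $x\in\mathbb C^m$ define

$$Y_0x=(2m)^{-1/2}\Big(y_j\sum_{i=0}^{m-1}x_iz_j^i\Big)_{j=1}^{2m}.$$

Orthogonality of the roots of unity shows that $\|Y_0\|\le1$ and $Y_0^*A_*Y_0=\phi_m(S)$. Put $\hat A=A_*\oplus A_*$, and let $X$ be the real matrix obtained by stacking $\operatorname{Re}Y_0$ on $\operatorname{Im}Y_0$. Then $\|X\|\le1$ and $X'\hat AX=\phi_m(S)$.

Let the columns of $X_1$ be an orthonormal basis of $\{v:v'\hat AX=0\}$. Since $\phi_m(S)$ is invertible, this space is a complement to the range of $X$. Thus $Y=(\sqrt{1-\kappa}\,X,\ \sqrt\kappa\,X_1)$ is invertible, and $YY'\le I$. We obtain the admissible matrix

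$$Y'\hat AY=\begin{pmatrix}(1-\kappa)\phi_m(S)&*\\0&A_1\end{pmatrix},\qquad A_1=\kappa X_1'\hat AX_1 .$$

For any choice of the orthonormal basis, Jensen's inequality, Lemma 6 and (7) give

$$\sum_i(A_1)_{ii}^{-89}\le\kappa^{-89}\operatorname{tr}\{(\operatorname{sym}\hat A)^{-89}\}\le(k/\rho)^Cm. \tag{8}$$

*Step 3: removing the slow eigenvalues.* Choose $X_1$ so that $A_1$ is in real Schur form, and so that each $2\times2$ diagonal block has non-real eigenvalues and the shape

$$\begin{pmatrix}u&e\\-e&v\end{pmatrix},\qquad u\ge v>0.$$

Congruence by $\operatorname{diag}(1,y)$ changes the discriminant of this block to $(u-y^2v)^2-4y^2e^2$. This vanishes for some $y\in(0,1)$. The block then has a double eigenvalue which is at least $u/2$, and a rotation makes it triangular. Doing this for each block replaces $A_1$ by an upper triangular matrix with diagonal entries $a_i\ge\frac12(A_1)_{ii}$.

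Put $b=(1-\kappa)^2$, so that $o(b)\ge\kappa$. An entry $a_i\ge b$ can be reduced to $b$ by shrinking its coordinate. For an entry $a_i<b$, apply Lemma 5 for

$$j=\big\lceil\log\{o(a_i)/o(b)\}/\log(81/80)\big\rceil$$

rounds, each time to all the entries produced by the previous round. This replaces $a_i$ by $3^j$ entries equal to $b$. As $(81/80)^{89}>3$, we have $3^j\le3(\kappa a_i)^{-89}$. By (8), the resulting admissible matrix has order at most $(k/\rho)^Cm$, and all its eigenvalues equal $b$.

Finally, multiply this matrix by $(1-\rho)/b$, which is at most $1-\kappa$. The result is an admissible matrix $A$ with three properties:

- all its eigenvalues equal $1-\rho$;
- its first $m$ coordinates span an invariant subspace, on which it equals $f(S)$ with $f=(1-\rho)\phi_m/(1-\kappa)$;
- it has a representation with $\Gamma\Gamma'\le(1-\kappa)H$.

The polynomial $f$ maps the disc into $(1-\kappa)\mathcal D\subset\mathcal D$.

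Lemma 3 now gives a sampler with $k$ non-empty blocks in dimension at most $(k/\rho)^{C_1}m$, for an absolute constant $C_1\ge1$. Take $m=\lfloor d(\rho/k)^{C_1}\rfloor$, and add independent coordinates to reach dimension $d$.

If this formula gives $m=0$, use instead a bivariate normal with squared correlation $\rho$, split between two blocks and padded in the same way. It has $t(\ell)\ge\rho\ell/(1-\rho)$ and $\tau_{\rm lin}\ge1/(1-\rho)$. These bounds suffice, because then $d<(k/\rho)^{C_1}$. From now on assume that $m\ge1$, so that $m\ge\frac12d(\rho/k)^{C_1}$.

*Step 4: burn-in.* For $s\ge1$ put $z_s=e^{-s/m}$ and $v_s=(z_s^{m-1},\dots,z_s,1)'$. Every polynomial $g$ satisfies

$$\|g(S)v_s-g(z_s)v_s\|\le2e^{-s}\|v_s\|\sup_{|z|\le1}|g(z)|. \tag{9}$$

Indeed, extend $v_s$ backwards as a geometric sequence. Convolution with the coefficients of $g$ multiplies the extended sequence by $g(z_s)$. The added terms have norm $e^{-s}(1-e^{-2s})^{-1/2}\|v_s\|$, and the convolution has norm $\sup|g|$.

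The number $f(z_s)$ is real and lies in $(0,1-\kappa]$. By (5) and (6),

$$f(z_s)\le Ck\rho^{-1}(1-\rho)(s/m)^\alpha. \tag{10}$$

Apply (9) with $g=(1-f)^t$ and $s=3\ell$. Since $|1-f|\le1$ on the disc,

$$\|B^t\|_Q\ge\|(I-f(S))^t\|\ge e^{-tf(z_s)/\kappa}-2e^{-3\ell}.$$

This exceeds $e^{-\ell}$ whenever $t\le\kappa\ell/\{2f(z_s)\}$. Hence

$$t(\ell)\ge\frac{c\rho^2}{k}\,\frac{m^\alpha\ell^{1-\alpha}}{1-\rho}.$$

Also $t(\ell)\ge\ell/\log(1/\rho)\ge\rho\ell/(1-\rho)$. Together these give the bound on $t(\ell)$. The bound on $T$ follows from (1), since $L-\log2\ge\max(1,L/2)$.

*Step 5: autocorrelation time.* Let $v$ be the unit vector which is constant on the first $m$ coordinates and zero elsewhere. Then $v'Av=\mathbb Ef(\zeta)$. By (5) and (6), this is at most $Ck\rho^{-1}(1-\rho)m^{-\alpha}$.

Put $G=\operatorname{sym}A$, which is positive definite by Lemmas 1 and 3. The same lemmas show that $A=G^{1/2}(I+K)G^{1/2}$, with $K$ skew-symmetric and $\|K\|\le\tan\theta$. Thus

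$$\operatorname{sym}(A^{-1})=G^{-1/2}(I+K'K)^{-1}G^{-1/2}\ge\cos^2\theta\;G^{-1}.$$

Lemma 3 and the inequality $\tau_{\rm lin}\ge1$ now give

$$\tau_{\rm lin}\ge v'A^{-1}v\ge\frac{\cos^2\theta}{v'Av}\ge\frac{c\rho}{k^3}\,\frac{m^\alpha}{1-\rho}.\qquad\square$$

### 4.4 Proof of Theorem 3

(a) Let $\tilde P_j$ and $\tilde B$ correspond to $\tilde Q$. The vector $n=(\tilde P_j-P_j)x$ lies in the $j$th block of coordinates. Hence

$$\|n\|_Q^2=n'(Q-\tilde Q)\tilde P_jx\le\epsilon\|n\|_Q\|\tilde P_jx\|_Q .$$

Every product of the $\tilde P_j$ has $Q$-norm at most 2. A telescoping sum therefore gives $\|\tilde B^t-B^t\|_Q\le2kt\epsilon$.

Take $t=t(L)$, which is at most $CL\Delta/(1-\rho)$ by Theorem 1. The restriction on $\epsilon$ gives $kt\le CL\epsilon^{-1/2}$. Thus

$$\tilde\rho^{\,t}\le\epsilon+CL\epsilon^{1/2}\le\epsilon^{1/4}$$

if $c$ is small enough. It follows that $1/(1-\tilde\rho)\le1+4t/L$, as required.

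(b) If $m=0$ or $L\ge d$, take $\tilde Q=Q$. Otherwise $d\ge1/\kappa$, so $\epsilon\le\kappa/27$. Put $s=3L$ and $a=f(z_s)$, and let $v$ be $v_s$ padded with zeros. Harnack's inequality gives

$$a\ge f(0)\frac{1-z_s}{1+z_s}\ge\frac{1-\rho}{3m}\ge\frac{\epsilon^{1/4}}2 .$$

By (9), $\|Av-av\|\le2\epsilon^3\|v\|\le\epsilon^2\|Av\|$. So there is a symmetric matrix $E$, a multiple of a reflection, with $\|E\|\le\epsilon^2$ and $(I+E)Av=av$.

In the proof of Lemma 3, substitute $\xi=\Gamma'x$ and $w=F(\Gamma')^{-1}u$. The second substitution takes place within the last block, and so does not alter the sampler. The quadratic form of $Q$ becomes

$$\|\xi\|^2+(u-\xi)'K(u-\xi),\qquad K=\Gamma^{-1}H(\Gamma')^{-1}-I\ge\kappa I .$$

Define $\tilde Q$ by adding $u'Gu$ to this form, where $G=E+E(K-E)^{-1}E$. We have $\|G\|\le2\epsilon^2$, and $\|u\|^2$ is at most $2/\kappa$ times the form. Hence $\tilde Q$ is $\epsilon$-close to $Q$.

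The matrix $H$ is unchanged. Since $K+G=K(K-E)^{-1}K$, the marginal precision of $\xi$ becomes $I+E$. By (4), the new sampler acts on $\xi$ by $I-A(I+E)$, and this matrix has $1-a$ as an eigenvalue. Thus $1-\tilde\rho\le a$, and (10) completes the proof. □

## 5 Discussion

For Gaussian targets, the number of blocks decides how much the rate of convergence says about run lengths. With two blocks the usual forecasts are safe up to a constant. With three they can be too small by a factor of order $d^{1/3}$, and with four by a factor of order $d^{1/2}$.

The rate is also a fragile summary. By Theorem 3, for fixed $k\ge3$ and $\rho$, the forecast for the worst targets is determined within a constant factor only when the precision matrix is known to a number of digits proportional to $d$. The computation in Section 2.3 avoids the rate altogether.

These are worst-case statements. Section 3.1 shows that the failure occurs in a standard model, but our examples with few blocks are contrived. The perturbation in Theorem 3 is chosen adversarially, and sampling error need not behave as badly. Nothing here addresses the error of the Gaussian approximation itself.

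The constants in Theorem 1 are absolute, but the exponent $C$ in Theorem 2 is very large. The two theorems therefore match only for bounded $k$ and for $\rho$ bounded away from zero. For the autocorrelation time with $\rho\ge1/2$, Section 3 gives a match with absolute constants at both extremes, $k=3$ and $k=d$. We do not know whether this holds for all intermediate $k$.
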